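# Sublinear Dependence on the Degree for the Survivable Network Design Problem in Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given a hypergraph with $m$ hyperedges of nonnegative cost and a weakly supermodular function $r$, we seek a cheapest set of hyperedges that crosses every vertex set $S$ at least $r(S)$ times. Let $d$ be the maximum degree (size) of a hyperedge of positive cost. Assuming that violated cut constraints can be found in polynomial time, we give a randomized algorithm with expected performance guarantee $O(\sqrt d\log^3 d+\log^5 d\,\log N)$. Here $N$ is at most the number of binary orders of magnitude among the costs, and is always $O(\log m)$. The guarantee does not depend on the requirements, and it is $O(\sqrt d\log^3 d)$ for unit costs. The algorithm applies to the survivable network design problem in hypergraphs, where the best earlier guarantee independent of the requirements was $d$.

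**Keywords:** approximation algorithm, survivable network design problem, hypergraph, randomized rounding, iterative rounding

## 1 Introduction

In the survivable network design problem (SNDP) we are given a graph with edge costs and an integer $r_{st}$ for every pair of vertices. We must buy a cheapest subgraph in which every $s$ and $t$ are joined by $r_{st}$ edge-disjoint paths. Write $r_{\max}$ for the largest requirement and $\mathcal H$ for the harmonic function. The primal-dual method achieves the ratios $2r_{\max}$ (Williamson et al. [14]) and $2\mathcal H(r_{\max})$ (Goemans et al. [7]). Jain [9] reached the ratio 2 by iterative rounding.

Zhao, Nagamochi and Ibaraki [15] introduced the same problem in hypergraphs (SNDPHG) and proved the guarantee $d\,\mathcal H(r_{\max})$, where $d$ is the maximum degree of a hyperedge of positive cost. In [16] they reduced it to the element connectivity problem by replacing each hyperedge with a star. Together with the 2-approximation for that problem [5, 6], this gives the ratio $d$. Chekuri and Rukkanchanunt [4] observed that Nutov's algorithm for node costs [10] gives the ratio $O(r_{\max}\log n)$ on $n$ vertices. To our knowledge, $d$ has remained the best guarantee that is independent of the requirements. The problem contains set cover with sets of size $d-1$, so a ratio $o(\log d)$ is impossible unless P = NP [13].

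In this paper we obtain, with a randomized algorithm, the expected ratio
$$O\bigl(\sqrt d\log^3 d+\log^5 d\,\log N\bigr)$$
for arbitrary requirements. The parameter $N$ counts the relevant binary orders of magnitude of the costs, and $N=O(\log m)$ for $m$ hyperedges. For unit costs the ratio is $O(\sqrt d\log^3d)$. For arbitrary costs it is $o(d)$ once $d\ge(\log\log m)^{1+\epsilon}$ for a fixed $\epsilon>0$. The improvement is asymptotic in $d$, and we claim none when $d$ is fixed and $N$ grows without bound.

The algorithm samples hyperedges independently according to an LP solution. It then completes the solution using the stars of [16] and Jain's algorithm, combined as in [4]. The analysis studies a minimizer of a potential function and uses concavity to exclude fractional values, in the spirit of pipage rounding [1]. We borrow the uncrossing technique of [9], the shifting technique of [2], and an elimination argument for electrical flows due to Schild, Rao and Srivastava [11]. Our way of splitting a hyperedge is inspired by the decomposition of Steiner trees by Borchers and Du [3].

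Section 2 formulates the problem under two conditions on the requirement function. Section 3 describes the algorithm, and Section 4 proves its guarantee. Section 5 verifies the conditions for the SNDPHG.

## 2 Definitions and Formulation

Let $(V,E)$ be a hypergraph with $m$ hyperedges and costs $c_e\ge0$. We write $\log$ for the binary logarithm. A set $A$ *crosses* $S$ if it meets both $S$ and its complement. We put $\chi_A(S)=1$ in that case and $\chi_A(S)=0$ otherwise. The function $\chi_A$ is symmetric and submodular. For a family $F$, let $\chi_F=\sum_{A\in F}\chi_A$.

**Definition 1 (Problem $\mathcal P$)** Given $r:2^V\to\mathbb Z^+$ with $\chi_E\ge r$, find a minimum cost $F\subseteq E$ with $\chi_F\ge r$.

Let $\lambda$ be the optimum of the relaxation
$$\text{(LP)}\qquad \min\Bigl\{\sum_e c_ex_e \Bigm| \sum_e x_e\chi_e\ge r,\ \ 0\le x\le1\Bigr\}.$$

**Condition 1** We have $r(\emptyset)=r(V)=0$, and $r$ is weakly supermodular. That is, for all $X,Y\subseteq V$,
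$$r(X)+r(Y)\le\max\{r(X\cap Y)+r(X\cup Y),\ r(X-Y)+r(Y-X)\}.$$

**Condition 2** Given a hypergraph with nonnegative rational capacities on a set $U\supseteq V$, we can find in polynomial time a set $S\subseteq U$ of cut capacity less than $r(S\cap V)$, if there is one.

Condition 2 takes the place of the oracle for minimal violated sets in [15]. Replacing $r(S)$ by $\max\{r(S),r(V-S)\}$ preserves the problem and both conditions, so we assume that $r$ is symmetric. Subtracting a function $\chi_A$ preserves symmetry and weak supermodularity.

A *column* is a set $A$ of at least two vertices together with a value $s_A\ge0$. The same set may occur as several columns. A column is *positive* if $s_A>0$, and it is a *pair* if $|A|=2$. Columns *cover* a function $h$ if $\sum_As_A\chi_A\ge h$.

Fix a vertex $o\in V$. A nonempty set $S\not\ni o$ is *tight* if its covering inequality holds with equality. Given weights $y_S\ge0$, the *length* of $A$ is $\ell_y(A)=\sum_Sy_S\chi_A(S)$.

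**Lemma 1** Suppose that columns cover a symmetric weakly supermodular function on a ground set $U\ni o$.

(a) A change in the values of positive columns that preserves the cut values of a maximal laminar family of tight sets preserves those of all tight sets.

(b) Let $\mathcal W$ be a laminar family of tight sets, and let $y\ge 0$ be supported on tight sets. Then there is $y'\ge0$, supported on tight sets, whose support forms a laminar family together with $\mathcal W$, and which has the following property. If $A$ crosses no member of $\mathcal W$, then $\ell_{y'}(A)\le\ell_y(A)$, with equality if $A$ is a positive column.

**Proof.** This is standard uncrossing [9]. Say that two sets intersect if they are neither disjoint nor nested. If tight sets $X,Y$ intersect, then either $X\cap Y,X\cup Y$ or $X-Y,Y-X$ are tight sets $X',Y'$ such that
$$\chi_A(X')+\chi_A(Y')\le\chi_A(X)+\chi_A(Y)$$
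for all $A$, with equality for positive columns. If $Y$ belongs to a laminar family, then each of $X',Y'$ intersects fewer of its members than $X$ does. Part (a) follows by induction on this number.

For (b), uncross with members $Y\in\mathcal W$, moving the weight of $X$ to both $X'$ and $Y'$, until the support intersects no member of $\mathcal W$. Among weightings with this property, the same total weight and the required lengths, take one that minimizes $\sum y_S|S||U-S|$. Its support is laminar, since uncrossing two members would decrease this sum. □

A laminar family $\mathcal L$ on $U$ defines a rooted tree with node set $\mathcal L\cup\{U\}$. We identify each member of $\mathcal L$ with the edge to its parent. A vertex *lies at* the smallest node containing it. The restriction of $\chi_A$ to $\mathcal L$ is the edge set of the subtree spanned by the nodes at which the vertices of $A$ lie.

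**Lemma 2 (cf. Steel [12])** Let $y\ge0$ have laminar support, and let $u\in e$. Start with $A_0=\{u\}$, and obtain $A_j$ by adding a vertex $v_j\in e$ that increases the length most. Then $A_j$ is a longest subset of $e$ of size $j+1$ containing $u$, and $\ell_y(A_j)$ is concave in $j$.

**Proof.** Suppose that a longest such set contains $A_{i-1}$ but not $v_i$, where $i\le j$. Among its vertices outside $A_{i-1}$, choose one whose path from $u$ shares the most edges with the path added by $v_i$. Replacing this vertex by $v_i$ does not decrease the length. The increments are nonincreasing by the greedy choice. □

## 3 The Algorithm

Increasing $d$ if necessary, we assume that it exceeds a large absolute constant. Let $N$ be the number of intervals $[2^i,2^{i+1})$ that contain a cost $c_e$ with $\lambda/m<c_e\le2m\lambda$, or $N=1$ if there is none. Thus $N\le2\log m+3$. For a large absolute constant $C_0$, set
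$$p=\lceil2\log d\rceil,\qquad L=\lceil\sqrt d/\log^2d\rceil,\qquad \gamma=\frac1{d^72^LN},\qquad \Lambda=C_0\log^4d,$$
$$K_1=\sqrt{\Lambda d},\qquad K_0=\Lambda\ln(1/\gamma)+2K_1,\qquad K=\lceil12K_0\log d\rceil .$$
Then $K=O(\sqrt d\log^3d+\log^5d\,\log N)$.

A *star* of $e$ consists of a new vertex $v'$ for each $v\in e$, the *links* $\{v,v'\}$, each of cost $c_e$, and the *core* $\{v'\mid v\in e\}$, a hyperedge of cost zero.

**Table 1: Algorithm for problem $\mathcal P$**

1. Compute an optimal solution $x^*$ of (LP).
2. Let $E_0=\{e\mid c_e\le\lambda/m\text{ or }Kx_e^*\ge1\}$, let $E'=\{e\notin E_0\mid x_e^*\ge1/(2m)\}$, and let $f=3(r-\chi_{E_0})$.
3. Form $R$ by taking each $e\in E'$ independently with probability $Kx^*_e$.
4. Give each $e\in E'$ two stars. On the resulting vertex set $U$, define $h_0(S)=f(S\cap V)-\chi_{\text{cores}}(S)$.
5. Cover $h_0-\chi_R$ by links, using Jain's algorithm.
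6. Output $E_0$, $R$, and every hyperedge that has a chosen link.

The vector $x=6x^*$ on $E'$ covers $f$, because the hyperedges outside $E_0\cup E'$ contribute at most $1/2$ to any cut. Also $x_e\le1/2$ and $\sum c_ex_e\le6\lambda$. A complete star of $e$ contributes at least $\chi_e(S)$ to every cut $S$, so step 5 is feasible for every $R$.

Let $\Psi(R)$ be the least cost of a fractional cover of $h_0-\chi_R$ by links with values in $[0,1]$. It is nonincreasing in $R$. Jain's theorem [9] states that an integer weakly supermodular function can be covered by edges of a graph at no more than twice the fractional optimum, in polynomial time given a separation oracle. So step 5 costs at most $2\Psi(R)$, and by Condition 2 the algorithm runs in polynomial time.

To see that the output is feasible, take $S\subseteq V$ and extend it to $U$ as follows. If $e$ is in the output, put each of its new vertices $v'$ on the same side as $v$. Otherwise put its cores outside. A hyperedge of $E'$ in the output now contributes at most $3\chi_e(S)$ through $R$ and its two stars, and the other hyperedges contribute nothing. Hence at least $f(S)/3$ hyperedges of the output outside $E_0$ cross $S$.

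## 4 Proof of Performance Guarantee

**Lemma 3** $\mathbb E\,\Psi(R)=O(K\lambda)$.

We first derive the guarantee from this lemma.

**Theorem 1** Under Conditions 1 and 2, the algorithm of Table 1 runs in polynomial time and always returns a feasible solution of $\mathcal P$. Its expected cost is
$$O\bigl(\sqrt d\log^3d+\log^5d\,\log N\bigr)\cdot\lambda .$$

**Proof.** Feasibility and the running time were shown above. The expected cost of $E_0\cup R$ is at most $(K+1)\lambda$. The remaining hyperedges of the output cost at most $2\Psi(R)$. □

The rest of this section proves Lemma 3. None of the objects below has to be computed. We first split $x$ into columns whose vertices are held apart by certain tight sets, called locks. We then define a potential that compares a fractional solution with $\mathbb E\,\Psi$, and we prove that its minimum is nonnegative.

### 4.1 Locks and the initial columns

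Consider the following auxiliary problem. Choose $P\subseteq E'$. For each $e\in E'-P$, choose columns $s_{e,A}$ ($A\subseteq e$) of total value at most $x_e$, and an *extra* column $e$ of value $s'_e\le1/2$. The columns must cover $f-\chi_P$, and we minimize
$$\frac d2\,c(P)+\sum_{e\notin P}c_e\Bigl(d\,s'_e+\frac1d\sum_A|A|\,s_{e,A}\Bigr).$$
The solution $x$ shows that the minimum is at most $6\lambda$. Take a minimizer with $P$ maximal. Then every $s'_e<1/2$, since otherwise $e$ could be moved to $P$.

One complete star for each $e\in P$ costs at most $12\lambda$ in total. We may therefore replace $f$ by $f-\chi_P$ and $E'$ by $E'-P$, and assume that $P=\emptyset$.

By LP duality and Lemma 1(b), there is an optimal dual solution $y^0$ supported on a laminar family $\mathcal L_0$ of tight sets. Dual feasibility and complementary slackness give
$$\ell_{y^0}(e)\le d\,c_e,\qquad\qquad \ell_{y^0}(A)-\ell_{y^0}(A-v)\ge c_e/d\quad\text{if } s_{e,A}>0,\ |A|\ge3,\ v\in A.\tag{1}$$
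The last difference is the weight of the sets $S$ for which $S\cap A$ is $\{v\}$ or $A-v$. By laminarity, sets of the second kind exist for at most one $v\in A$. Call this vertex $v_A$, choosing it arbitrarily if there is none.

Choose $a\in\{0,\dots,L-1\}$ uniformly, and divide the costs into the *blocks* $[2^{a+iL},2^{a+(i+1)L})$. Let $\tau_1<\dots<\tau_B$ be the left ends of the blocks that contain a cost from $E'$, so that $B\le N$. Let $b(e)$ be the index of the block containing $c_e$.

Give each $S\in\mathcal L_0$ the half-open interval of length $y^0_S$ that starts at $\sum_{S'\supsetneq S}y^0_{S'}$. For each $j$, take a uniformly shifted grid of spacing $\tau_j/d$ on the real line. Let $\mathcal W_j$ consist of the sets whose interval contains a point of this grid. The members of the families $\mathcal W_j$ are the *locks*.

Let $\rho(e)$ be the largest $j$ such that $j=b(e)$ or $e$ crosses a member of $\mathcal W_j$. Call $e$ *exceptional* if $\rho(e)>b(e)$. Put $\eta_j=\tau_j/(d^3N)$. By (1), given $a$, the hyperedge $e$ crosses a member of $\mathcal W_j$ with probability at most $d^2c_e/\tau_j$. The $\tau_j$ grow geometrically, and the position of $\lfloor\log c_e\rfloor$ within its block is uniform. Hence
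$$\Pr[e\text{ is exceptional}]=O\Bigl(\frac{\log d}L\Bigr),\qquad \mathbb E\sum_{j\le\rho(e)}\eta_j\le\frac{4c_e}d.\tag{2}$$

For nonexceptional $e$, call $A\subseteq e$ *locked* if $|A|\ge2$ and each $v\in A$ has a lock $W\in\mathcal W_{b(e)}$ with $W\cap A=\{v\}$. Exceptional hyperedges have no locked sets. The sets $S$ with $S\cap A=\{v\}$ have consecutive intervals. So (1) shows that, for a positive column $s_{e,A}$ of a nonexceptional hyperedge with $|A|\ge3$, every subset of $A-v_A$ of size at least two is locked.

**Lemma 4** Let $|A|\ge2$ and $v\in A$. In each of the following forms, there is a nonnegative combination of subsets of $A$ whose cut function is at least $\chi_A$ everywhere and equals $\chi_A$ on $\mathcal L_0$:

(a) pairs of total value $|A|/2$;

(b) pairs of total value 1, together with subsets of $A-v$ of total value at most $\frac12\log(|A|-1)$.

**Proof.** (a) Order $A$ so that every member of $\mathcal L_0$ meets it in an interval. Take the cyclically consecutive pairs, each with value $1/2$.

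(b) The case $|A|=2$ is trivial. Otherwise, consider the splits of $A$ made by $\mathcal L_0$. Their sides that avoid $v$ form a laminar family. So $A-v$ has a partition into nonempty sets $A_1,A_2$ such that each of these sides is contained in $A_1$, is contained in $A_2$, or equals $A-v$. Every set crossed by $A$ is crossed by at least two of
$$A_1+v,\qquad A_2+v,\qquad A-v,$$
and by exactly two if it belongs to $\mathcal L_0$. Take these three sets with value $1/2$, and apply induction to the first two. The subsets of $A-v$ receive total value at most $\frac12+\frac14\log(|A_1||A_2|)\le\frac12\log(|A|-1)$. □

Apply Lemma 4(b), with $v=v_A$, to each positive column $s_{e,A}$ with $|A|\ge3$ and $e$ nonexceptional. The resulting subsets of the sets $A-v_A$ are the *central* columns of $e$. They are locked, and their total value is at most $\frac12x_e\log d$.

All other columns of $e$, including the extra one, are *auxiliary*. Their total value is at most $x_e+s'_e\le1$. If it is less than $1/d$, call $e$ *mobile* and turn its auxiliary columns into pairs by Lemma 4(a).

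Finally, extend each lock $W$ to $U$ by adding the cores of all $e\subseteq W$. The locks remain laminar. The columns cover $h_0$, and all locks are tight.

### 4.2 Configurations

Give each link of $e$ a *price* in $[12c_e,13c_e]$, and each auxiliary pair of a mobile $e$ a price in $[26c_e,27c_e]$. Choose these prices generically, so that no nontrivial rational combination of them is a rational combination of the $\eta_j$. An auxiliary column $A$ of a nonmobile $e$ has price $13|A|c_e$. Fix a vertex $u_e$ in each $e$, and define
$$\pi^{\rm c}(t)=K_0\Bigl(t+\frac{\gamma t}{t+\gamma}\Bigr)\quad(t\ge0),\qquad \pi^{\rm o}(t)=\Lambda t\ln\frac1t+2K_1t-K_1^2t^2\quad(0\le t\le1/K_1).$$
Both functions are at least $2t$, and both exceed 1 at $t=1/K_1$. Moreover $\pi^{\rm c}(\gamma)<1$, and $\pi^{\rm o}(t)\le\pi^{\rm c}(t)$ for $\gamma\le t\le1/K_1$.

**Definition 2 (configuration)** A configuration has a *stage* $i\in\{0,\dots,B\}$. The locks in $\mathcal W_j$ with $j>i$ are *active*. A hyperedge $e\in E'$ is *closed* if $\rho(e)>i$. Otherwise it is *open*, *bought* or *retired*. It has a probability $\pi_e\le1$ and the following data.

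- A closed $e$ has a number $t_e$, with $\pi_e=\pi^{\rm c}(t_e)$. It has locked central columns of total value $Z_e\le2t_e$, and auxiliary columns of total value $a_e\le1$. The latter are arbitrary pairs in $e$ if $e$ is mobile, and are fixed as in Sect. 4.1 otherwise. Put
$$w_e=c_ed^2Z_e^p/t_e^{p-1}.$$
- An open $e$ has a number $t_e$, central columns $A$ with $u_e\in A\subseteq e$, and *spare* pairs $\{u_e,v\}\subseteq e$ of total value $q_e$. Here $\pi_e=\pi^{\rm o}(t_e)+q_e$. Let $Z_{e,j}$ be the total value of its central columns of size greater than $j$. We require $Z_{e,1}\le2t_e$, and put
$$w_{e,j}=c_e\,j\,Z_{e,j}^p/t_e^{p-1},\qquad w_e=\sum_{j\ge1}w_{e,j}.$$
- A bought $e$ has $\pi_e=1$, and a retired $e$ has $\pi_e=0$. In both cases $w_e=0$.

We take $w_e=0$ when $t_e=0$. The links of the first star of $e$ are *available* if $e$ is not closed. Those of the second star are available if $e$ is retired. An available link is either bought or is a column with value in $[0,1]$.

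Let $h$ be $h_0$ minus the cut functions of the bought hyperedges and links. We require that the columns cover $h$ and that all active locks be tight.

The *cost* of a configuration is the sum of the following:

- the cost of its bought links;
- price times value, summed over the other available links and the auxiliary columns;
- $\sum_e(26c_e\pi_e+w_e)$;
- the *reserve* $\sum_{e\text{ closed}}(a_e+\pi_e)\sum_{j=i+1}^{\rho(e)}\eta_j$.

Let $R_\pi$ contain each $e$ independently with probability $\pi_e$, and define the potential
$$\Phi=\text{cost}-\mathbb E\,\Psi(R_\pi).$$
With all other quantities fixed, $\Phi$ is affine in $\pi_e$. Its slope $g_e$ is positive, because $\Psi$ is nonincreasing.

The columns of Sect. 4.1, with $t_e=2Z_e$, form a configuration of stage 0. In it we have $\pi_e\le2K_0t_e\le Kx_e^*$, $w_e\le c_et_e$ and $a_e\le d(x_e+s_e')$. By (2), its auxiliary columns have expected cost $O(\lambda+\lambda d\log d/L)=O(K\lambda)$, and its reserve has expectation $O(K\lambda)$. Fix the shifts so that its cost is $O(K\lambda)$. Since $\mathbb E\Psi(R)\le\mathbb E\Psi(R_\pi)$, Lemma 3 follows once we prove
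$$\Phi\ge0\quad\text{for every configuration.}\tag{3}$$

The configurations form a finite union of compact sets on which $\Phi$ is continuous. Take a minimizer of $\Phi$ with the largest stage. Subject to this, take one with the largest total number of bought links, bought hyperedges and retired hyperedges.

We will use the following operation. Columns $A\subseteq e$ of total value at most 1 can be *moved to an unused star* of $e$: delete them, and give the link at $v$ the value $\sum_{A\ni v}s_A$. The new links have total price at most $13c_e\sum_A|A|s_A$. This preserves the covering inequality for each $S$. Indeed, start from the old inequality for $S$ minus the core. If the core crosses $S$, it contributes 1. If it does not, the links contribute at least as much as the deleted columns did.

A hyperedge that is not closed crosses no active lock, and neither do its links. So changing its columns does not affect the tightness of active locks.

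**Lemma 5** In the minimizer, every link that is a column has value less than $1/12$. Every open $e$ has $\pi_e<1$ and $0<Z_{e,1}<2t_e$.

**Proof.** Otherwise one of the following steps applies without increasing $\Phi$, contradicting the choice of the minimizer.

A link of value at least $1/12$ can be bought. An open $e$ with $\pi_e=1$ can be bought, since its columns have total value at most $2t_e+q_e\le1$. An open $e$ can also be retired by moving its columns to its second star, at price at most $13c_edZ_{e,1}+26c_eq_e$. If $Z_{e,1}\in\{0,2t_e\}$, this is at most $w_e+26c_e\pi_e$, because $2^p\ge26d$. □

### 4.3 The tight sets of the minimizer

For an open $e$, its possible central columns of any one size form a *group*. Its spare pairs form one further group.

**Lemma 6** The minimizer can be chosen so that there are a laminar family $\mathcal L$ of tight sets $S$ with $h(S)\ge1$, and weights $y\ge0$ on $\mathcal L$, with the following properties.

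(a) $\mathcal L$ contains every active lock $W$ with $h(W)\ge1$. A change of positive columns that preserves the cut values on $\mathcal L$ preserves those of all tight sets.

(b) In each group of positive total value, the positive columns are exactly those of maximum length $\ell_y$.

(c) For each open $e$, the sizes of its positive central columns are $2,3,\dots,k_e+1$ for some $k_e$.

**Proof.** Fix the status of all hyperedges and links, all $t_e$, the total value of each group, and the central columns of closed hyperedges. Minimizing $\Phi$ is then a linear program. By the Goldman–Tucker theorem [8], it has optimal primal and dual solutions in which a variable is positive exactly when its reduced cost is zero. Take this primal solution as the minimizer.

Columns of open hyperedges cross no active lock. Hence (b) holds for the multipliers $y$ of the covering inequalities. It remains true when Lemma 1(b) is applied with the active locks as $\mathcal W$. Extend the resulting laminar family to a maximal laminar family of tight sets. Then discard the sets with $h=0$, which no positive column crosses. This preserves (b), and Lemma 1(a) gives (a).

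For (c), let
$$\delta_j=\partial w_e/\partial Z_{e,j}=c_e\,p\,j\,(Z_{e,j}/t_e)^{p-1}.$$
Apply the first-order optimality conditions to the central columns of $e$, and uncross the multipliers by Lemma 1(b). Let $P_j$ be the maximum length, under these multipliers, of a subset of $e$ of size $j+1$ containing $u_e$. Then $P_j\le\delta_1+\dots+\delta_j$, with equality if $j=0$ or some central column of size $j+1$ is positive.

If (c) fails, there are indices $j$ and $j'\ge j+2$ with equality such that $Z_{e,j+1}=\dots=Z_{e,j'}>0$. Then $\delta_{j+1}<\dots<\delta_{j'}$. Since $P$ is concave by Lemma 2,
$$P_{j+1}-P_j\ge\frac{P_{j'}-P_j}{j'-j}>\delta_{j+1},$$
a contradiction. □

Let $E_1$ be the set of open hyperedges, and put
$$X=\sum_{e\in E_1}(1+dt_e),\qquad Y=\sum_{e\text{ closed}}(a_e+\pi_e).$$
The columns of closed hyperedges have total value at most $Y$. Call a closed $e$ *rigid* if $a_e\ge1/d$. There are at most $dY$ rigid hyperedges, and every other closed hyperedge is mobile.

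A *free column* is a positive link, or a positive auxiliary pair of a nonrigid hyperedge. Its value is less than $1/12$. An *exchange* is the difference of two positive columns in the same group. The potential is linear along free columns and exchanges.

From now on we regard $\chi_A$ and $h$ as vectors on $\mathcal L$. For such a vector $z$, put $z(U)=0$ and define, on the nodes of the tree,
$$\partial z(\nu)=z(\nu)-\sum_{\nu'\text{ child of }\nu}z(\nu').$$
The map $\partial$ is injective, and the entries of $\partial z$ sum to zero. A positive entry of $\partial\chi_A$ equals 1 and occurs at a node where a vertex of $A$ lies. Thus $\|\partial\chi_A\|_1\le2|A|$. Tightness gives $\partial h=\sum s_A\partial\chi_A$.

Call $\nu\in\mathcal L$ *plain* if it has exactly one child and $\partial h(\nu)=0$. A plain node $\nu$ is the *top* of a column $A$ if $\partial\chi_A(\nu)<0$. In that case $A\subseteq\nu$, the set $A$ meets the child of $\nu$, and some vertex of $A$ lies at $\nu$.

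The purpose of the locks is that *a positive central column of a closed hyperedge has no top*. Indeed, suppose that $v\in A$ lies at the top $\nu$. The lock $W$ with $W\cap A=\{v\}$ is in $\mathcal L$ and does not contain $A$. So $v\in W\subsetneq\nu$, contradicting that $v$ lies at $\nu$.

The following nodes are *special*:

- the nodes that are not plain;
- the nodes where a vertex of a rigid hyperedge lies;
- for each open $e$, the node where $u_e$ lies, and the smallest other node, if any, that is the top of a positive central column or spare pair of $e$.

The tops in the last item all contain $u_e$, so they are nested. Let $M$ be the number of special nodes. If $\mathcal L=\emptyset$, we take no node to be special. Call a node *ordinary* if it is not special and $\partial\chi_A$ is nonzero there for some positive column $A$.

For each ordinary node $\nu$ we now *select* a free column or an exchange $z$ with $\partial z=\mathbf 1_{\nu'}-\mathbf 1_\nu$, where $\nu'$ is an ordinary or special proper descendant of $\nu$. Since $\partial h(\nu)=0$, the node $\nu$ is the top of a positive column $A$. If $A$ is free, we select it.

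Otherwise $A$ is a central column or spare pair of an open $e$. Let $\nu^*$ be the largest top of such columns of $e$, and let $v^*\in e$ lie at $\nu^*$. If $\nu\ne\nu^*$, replace a vertex of $A$ lying at $\nu$ by $v^*$. This vertex is not $u_e$, so the replacement just adds the path from $\nu$ to $\nu^*$ to the subtree of $A$. By Lemma 6(b) the new column is positive, and so this path is an exchange. The same argument applies to the special top $\nu'$ of $e$. We select the difference of the two paths, and we also call it an exchange.

Following the steps $\nu\to\nu'$ leads to a special descendant $\bar\nu$. For special $\nu$, put $\bar\nu=\nu$. For $z$ in the span of the positive columns, obtain $Dz\in\mathbb R^M$ from $\partial z$ by moving the entry at each $\nu$ to $\bar\nu$. Since $\partial$ is injective,
$$Dz=0\iff z\text{ is a combination of selected vectors.}\tag{4}$$

**Lemma 7** $M\le16X+8d^2Y$.

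**Proof.** Assume $\mathcal L\ne\emptyset$. The vectors $D\chi_A$ of the unselected free columns are linearly independent. Otherwise (4) would give a rational combination of free columns and exchanges that vanishes on $\mathcal L$ and involves some free column. By Lemma 6(a) we could move along it in both directions. By the generic choice of prices, one direction would decrease $\Phi$. So there are at most $M$ unselected free columns.

Let $\mu$ be the sum of $|A|s_A$ over the columns that are not free. Then $\mu\le2X+dY$. The integer vector $\partial h$ is supported on special nodes, so
$$\sigma:=\|\partial h\|_1=\|Dh\|_1\le\tfrac4{12}M+2\mu .$$
At most $\sigma$ nodes have $\partial h\ne0$, and they include the root and the leaves. The leaves have $\partial h\ge1$. So there are at most $\sigma/2$ leaves, and at most $\sigma/2$ nodes with two or more children. Therefore
$$M\le\tfrac32\sigma+d^2Y+2|E_1|\le\tfrac12M+3\mu+d^2Y+2X,$$
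and the lemma follows. □

### 4.4 Second-order conditions

We apply one variational argument to two families of *terms*. Each term $b$ belongs to a hyperedge. It has a quantity $Z_b>0$, a weight $w_b$, and a vector $z_b$ such that multiplying $Z_b$ by $1+\epsilon$ changes the cut values on $\mathcal L$ by $\epsilon z_b$.

*The first family.* Call a closed $e$ *thin* if $t_e<\gamma$ and $0<Z_e<2t_e$. It has one term, with quantity $Z_e$ and weight $w_e$. We vary $Z_e$ by scaling all its central columns.

*The second family.* For an open $e$, take a greedy chain $A_0\subset A_1\subset\cdots$ from Lemma 2, starting at $u_e$. Use the weights $y$ increased on $\mathcal L$ by a positive amount so small that the chain is also greedy for $y$. By Lemma 6(b) and (c), the columns $A_1,\dots,A_{k_e}$ are positive. We can therefore vary the $Z_{e,j}$, $j\le k_e$, independently by changing only these columns. This gives terms with weights $w_{e,j}$ and vectors $Z_{e,j}(\chi_{A_j}-\chi_{A_{j-1}})$.

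For either family, let $\Pi$ be the orthogonal projection onto
$$\mathcal S=\bigl\{\bigl(\langle Dz_b,\phi\rangle/\sqrt{w_b}\bigr)_b\ \bigm|\ \phi\in\mathbb R^M\bigr\}.$$
Fix $e$. Let $\xi_b=\sqrt{w_b}$ on the terms of $e$, and $\xi_b=0$ on the others. Multiply $t_e$ by $1+\epsilon$, and multiply each $Z_b$ by $1+\epsilon(\xi-\Pi\xi)_b/\sqrt{w_b}$.

As $\xi-\Pi\xi\perp\mathcal S$, the change in the cut values lies in the kernel of $D$. By (4), we can cancel it with free columns and exchanges. By Lemmas 5 and 6(a), the result is a configuration for all small $\epsilon$ of either sign. No probability other than $\pi_e$ changes.

The second derivative of $(1+\alpha\epsilon)^p(1+\beta\epsilon)^{1-p}$ at $\epsilon=0$ is $p(p-1)(\alpha-\beta)^2$. Since the second derivative of $\Phi$ is nonnegative, we obtain
$$p(p-1)\|\Pi\xi\|^2\ \ge\ g_e\,t_e^2\,|\pi''(t_e)|,\tag{5}$$
where $\pi$ is the concave function $\pi^{\rm c}$ or $\pi^{\rm o}$, as appropriate.

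**Lemma 8** $\sum_{e\text{ thin}}t_e\le8p\gamma M$.

**Proof.** Optimality in $t_e$ gives $(p-1)w_e=g_et_e(\pi^{\rm c})'(t_e)$. For $t\le\gamma$ we have $(\pi^{\rm c})'\le2K_0$ and $|(\pi^{\rm c})''|\ge K_0/(4\gamma)$. Since $\|\Pi\xi\|^2=w_e\Pi_{ee}$, inequality (5) gives $\Pi_{ee}\ge t_e/(8p\gamma)$. The trace of $\Pi$ is at most $M$. □

For the second family we need a stronger estimate. Suppose that coordinates are partitioned into *bundles* of size at most $d$. For a subspace $\mathcal G$ with orthogonal projection $\Pi_{\mathcal G}$, define
$$\kappa(\mathcal G)=\sum_{\text{bundles }e}\max\bigl\{\|\Pi_{\mathcal G}\xi\|^2\bigm|\xi\text{ is supported on }e,\ \|\xi\|_\infty\le1\bigr\}.$$
This quantity is monotone in $\mathcal G$ and subadditive over orthogonal sums. By the Cauchy–Schwarz inequality it is at most $d$ for a line. Hence
$$\kappa(\mathcal G+\mathcal D)\le\kappa(\mathcal G)+d\dim\mathcal D.\tag{6}$$
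The proof of the next lemma adapts the elimination argument of [11].

**Lemma 9** Consider a graph with edge conductances $\omega_b>0$ and integer node weights $k(\nu)\ge1$ of total $M'$. Suppose that its edges are partitioned into bundles of size at most $d$, each having at most $k(\nu)$ edges at any node $\nu$. Let $\nabla_b\phi$ be the difference of $\phi$ across $b$, and let $\mathcal G$ be the space of all vectors $(\sqrt{\omega_b}\,\nabla_b\phi)_b$. Then $\kappa(\mathcal G)=O(M'\log^2d)$.

**Proof.** For a node set $T$, let $\mathcal G_T$ be the subspace arising from functions that are harmonic outside $T$. Its dimension is at most $|T|$. Start with $T$ equal to the set of all nodes. We delete nodes from $T$ one at a time until $|T|\le M'/d$, at which point $\kappa(\mathcal G_T)\le M'$.

For $\nu\in T$, let $\psi_\nu$ be the harmonic extension of the indicator of $\nu$ on $T$, taken to be zero on components that miss $T$. These functions are nonnegative and sum to at most 1. So we can choose $\nu$ such that $\psi=\psi_\nu$ satisfies $\sum_\alpha k(\alpha)\psi(\alpha)\le M'/|T|$. The space $\mathcal G_T$ is the orthogonal sum of $\mathcal G_{T-\nu}$ and the span of $(\sqrt{\omega_b}\nabla_b\psi)_b$.

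Let $\hat\psi_b$ be the larger value of $\psi$ at the ends of $b$. For each bundle $e$, the Cauchy–Schwarz inequality gives
$$\Bigl(\sum_{b\in e}\sqrt{\omega_b}\,|\nabla_b\psi|\Bigr)^2\le\Bigl(\frac{M'}{|T|}+1\Bigr)\sum_{b\in e}\frac{\omega_b(\nabla_b\psi)^2}{\hat\psi_b+1/d}.$$
Over all edges, we have
$$\sum_b\frac{\omega_b(\nabla_b\psi)^2}{\hat\psi_b+1/d}\le\sum_b\omega_b\,\nabla_b\psi\,\nabla_b\ln(1+d\psi)=\ln(1+d)\sum_b\omega_b(\nabla_b\psi)^2 .$$
The equality holds because $\psi$ is harmonic outside $T$, and $\ln(1+d\psi)=\psi\ln(1+d)$ on $T$. Therefore
$$\kappa(\mathcal G_T)\le\kappa(\mathcal G_{T-\nu})+(M'/|T|+1)\ln(1+d).$$
Summing over $M'/d<|T|\le M'$ proves the lemma. □

**Lemma 10** For the second family, with the terms of each hyperedge as a bundle, $\kappa(\mathcal S)=O(M\log^3d)$.

**Proof.** Each vector $\chi_{A_j}-\chi_{A_{j-1}}$ is a path in the tree. We ignore empty paths. The *far end* of the path is the node where $v_j$ lies, and its other end is the *near end*. For special $\nu$, let $k(\nu)$ be its number of children plus 3. All leaves are special, so $\sum k(\nu)\le5M$.

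We claim that at most $k(\nu)$ paths of one hyperedge have an end $\alpha$ with $\bar\alpha=\nu$. The greedy chain was built with positive weights, so no path starts at the far end of an earlier one. Thus the far ends are distinct leaves of one subtree, and at most two of them lie between $\nu$ and the root. A near end is the node where $u_e$ lies or has at least two children, so it is special. The paths are edge-disjoint, so at most $k(\nu)-2$ of them have near end $\nu$. This proves the claim.

We now build a graph with one edge for each path. Its nodes are the special nodes and some copies of them. Let a path have ends $\alpha,\beta$. If one end is an ancestor of the other, the corresponding coordinate in $\mathcal S$ is a fixed nonzero multiple of $\phi(\bar\alpha)-\phi(\bar\beta)$. In this case we join $\bar\alpha$ and $\bar\beta$.

Otherwise the coordinate is a fixed nonzero multiple of
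$$\phi(\bar\alpha)+\phi(\bar\beta)-2\phi(\nu),$$
where $\nu$ is the lowest common ancestor of the ends. Here $\bar\alpha$ and $\bar\beta$ lie in the subtrees of two different children of $\nu$. Measure a subtree by its number of special nodes, and suppose that the one containing $\bar\alpha$ is no larger than the other.

- If its size is at most $d$, join $\bar\beta$ to a copy $(\bar\alpha,\nu)$, which receives the value $2\phi(\nu)-\phi(\bar\alpha)$. For a fixed $\bar\alpha$ the size more than doubles from one such $\nu$ to the next. So there are at most $\log d+1$ of these copies.
- If its size exceeds $d$, join $\bar\beta$ to a copy $(\bar\alpha,*)$, which receives the value $-\phi(\bar\alpha)$. This omits the summand $-2\phi(\nu)$. At most $M/d$ nodes $\nu$ have two child subtrees of size greater than $d$.

Take the squares of the fixed multiples as conductances. Then $\mathcal S\subseteq\mathcal G+\mathcal D$, where $\mathcal G$ is the space of Lemma 9 for this graph and $\dim\mathcal D\le M/d$. Give each copy the weight of its original, so that $M'\le5M(\log d+3)$. Lemma 9 and (6) complete the proof. □

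**Lemma 11** $X\le M/32$ and $M\le16d^2Y$.

**Proof.** Let $e$ be open and $j\le k_e$. Replace a small amount of the column $A_j$ by the same amount of $A_{j-1}$ (omitted if $j=1$) and of the spare pair $\{u_e,v_j\}$. No cut value decreases. The quantity $Z_{e,j}$ decreases by this amount and $q_e$ increases by it. Minimality gives $p\,w_{e,j}/Z_{e,j}\le g_e$, and so $w_{e,j}\le2g_et_e/p$.

Thus the vector $\xi$ in (5) satisfies $\|\xi\|_\infty^2\le2g_et_e/p$. It follows that the bundle $e$ contributes to $\kappa(\mathcal S)$ at least
$$\frac{t_e|(\pi^{\rm o})''(t_e)|}{2p}=\frac{\Lambda(1+2dt_e)}{2p}.$$
By Lemma 10, $\Lambda X/(2p)=O(M\log^3d)$, with a constant independent of $C_0$. For $C_0$ large this gives $X\le M/32$. Lemma 7 then gives $M\le16d^2Y$. □

### 4.5 Completing the proof of Lemma 3

Suppose that the minimizer has stage $i<B$. We construct a configuration of stage $i+1$. For each $e$ with $\rho(e)=i+1$, move its auxiliary columns to its first star. This does not increase their price. Then proceed as follows.

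- If $t_e\ge\gamma$, make $e$ open with $q_e=0$, and add $u_e$ to each of its central columns. No cut value decreases. The term $w_e$ does not increase, since $Z_{e,j}\le Z_e$ and $\sum_{j<d}j\le d^2$. The probability $\pi_e$ does not increase either.
- If $t_e<\gamma$, retire $e$ and move its central columns to its second star, at price at most $13dc_eZ_e$. If $Z_e\in\{0,2t_e\}$, the vanishing term $w_e$ pays for this. Otherwise $e$ is thin.

These hyperedges cross no lock that remains active, so the result is a configuration. By Lemmas 8 and 11, the thin hyperedges increase the cost by at most
$$26d\cdot2^L\tau_{i+1}\cdot8p\gamma\cdot16d^2Y=\frac{3328\,p}{d}\,\eta_{i+1}Y\le\eta_{i+1}Y.$$
The reserve decreases by $\eta_{i+1}Y$. So $\Phi$ does not increase, contradicting the maximality of the stage.

Hence $i=B$. No hyperedge is closed, so $Y=0$. By Lemma 11, $X=0$, so no hyperedge is open. Thus $R_\pi$ is the set of bought hyperedges, and the links form a fractional cover of $h_0-\chi_{R_\pi}$. Consequently $\Psi(R_\pi)$ is at most the cost of the configuration. This proves (3), and with it Lemma 3. □

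## 5 Survivable Network Design Problem in Hypergraphs

In the SNDPHG, each pair $s,t$ must be joined by $r_{st}$ hyperedge-disjoint paths. By Menger's theorem, this is problem $\mathcal P$ with
$$r(S)=\max\{r_{st}\mid s\in S,\ t\in V-S\},\qquad r(\emptyset)=r(V)=0.$$
This function satisfies Condition 1 [7, 15].

For Condition 2, a set $S\subseteq U$ of capacity less than $r(S\cap V)$ exists exactly when the minimum $s,t$-cut has capacity less than $r_{st}$ for some $s,t\in V$. To compute these cuts, use the standard transformation to a digraph, as in [15]. Replace each hyperedge $e$ by an arc $(e^-,e^+)$ of the same capacity, and add arcs $(v,e^-)$ and $(e^+,v)$ of infinite capacity for every $v\in e$. One maximum flow computation for each pair then suffices. Theorem 1 gives the following.

**Theorem 2** Consider the SNDPHG with $m$ hyperedges and arbitrary requirements, where hyperedges of positive cost have degree at most $d\ge2$. There is a randomized polynomial time algorithm that always returns a feasible solution, with expected cost
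$$O\bigl(\sqrt d\log^3d+\log^5d\,\log N\bigr)$$
times the optimum of (LP), where $N\le2\log m+3$ is as in Sect. 3. In particular, the ratio is $O(\sqrt d\log^3d+\log^5d\,\log\log m)$ for arbitrary costs, and $O(\sqrt d\log^3d)$ when all positive costs are equal. □

## 6 Remark

Running the algorithm of [16] as well and keeping the cheaper solution ensures that the ratio never exceeds $d$. The parameter $N$ enters our proof only through the second estimate in (2), because a cheap hyperedge may cross locks of any more expensive block. We do not know whether this dependence can be removed. It also remains open whether the ratio $O(\log d)$, which would match the set cover lower bound, can be achieved for arbitrary requirements.
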